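\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{babel}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}

\title{Limits of tracking precision for active disturbance rejection control of a cascade system with weakly coupled axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the best tracking precision which linear active disturbance rejection control can guarantee for a second-order plant preceded by unmodelled first-order input dynamics. The setting is that of Patelski and Pazderski, with diagonal gains and a disturbance known only through bounds on its partial derivatives. No model-based compensation is used, and the input matrix commutes with the matrix of time constants. The bound on the derivative with respect to velocity is positive and smaller than the reciprocal of the largest time constant. Let $\eps$ bound the relative dependence of the disturbance on the input. For one axis and $\eps<1$, the worst ultimate error over all disturbances and initial states can be made arbitrarily small. For two axes and small $\eps$, its infimum over all gains is of exact order $\eps^4$. This limit is a nonlinear effect, since it disappears when the dependence on the input is given by an unknown constant matrix. For more axes the order lies between $\eps^4$ and $\eps^2$, and the latter is reached when the number of axes is large in terms of $\eps$.
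\end{abstract}

\section{Introduction}

Accurate tracking in spite of a poorly known model is one of the main purposes of feedback. In active disturbance rejection control (ADRC), due to Han and Gao, \cite{Gao,Han}, the unknown terms are lumped into one signal, which is estimated by an extended state observer and cancelled. Precision is then obtained at the price of gain. It is natural to ask how far this exchange can be continued when the actuator is not ideal.

Patelski and Pazderski, \cite{PP}, studied a fully actuated second-order plant whose inputs pass through first-order lags, with a two-axis telescope mount as the application. Their disturbance may depend on the state, the input and time, and only its partial derivatives are bounded. They estimate the ultimate error under a Lyapunov condition which restricts the observer bandwidth. Since the condition is only sufficient, it leaves open what the best choice of gains can achieve.

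Related results concern either linear plants or ideal actuators. For linear single-input plants, Jo, Joo and Shim, \cite{JJS}, showed that a fast disturbance observer can be designed to tolerate an underestimated relative degree. Much is also known about PID control, to which linear ADRC is closely related, \cite{Herbst,ZHG}. For multivariable non-affine plants without a lag, Zhao, \cite{Zhao}, determined all scalar PID gains which give uniform exponential regulation. That set is unbounded, and the linear members of the uncertainty class already determine it. Zhao, Zhu and Guo found differences between one and several axes for robot manipulators under scalar gains, \cite{ZZG1}, and for plants whose Jacobians have an unrestricted skew-symmetric part, \cite{ZZG2}. Both of these obstructions concern classes with unbounded derivatives.

In this paper we optimise over all gains of the controller of \cite{PP}, taken without its model-based term, under Assumptions \ref{as:B} and \ref{as:q} below. Let $L$ and $\eps$ bound the derivatives of the disturbance with respect to the velocity and the normalised input. Let $M$ bound its time derivative and the reference signals, and let $\tau$ be the largest time constant. Denote by $\E_n(\eps)$ the infimum of the ultimate errors which can be guaranteed globally for $n$ axes. For $0<L<1/\tau$ and small $\eps>0$ we prove that
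\begin{equation}\label{eq:main}
\E_1(\eps)=0,\qquad cM\eps^4\le \E_2(\eps)\le CM\eps^4,\qquad cM\eps^4\le \E_n(\eps)\le CM\eps^2\quad(n\ge3),
\end{equation}
with positive constants independent of $\eps$, $M$ and $n$. The last upper bound is sharp when $n\ge C\eps^{-1}\ln(1/\eps)$. For $L\ge1/\tau$ no gains guarantee a bounded error.

Thus the lag alone does not limit precision, but the lag together with an arbitrarily weak coupling does. The reason is that every precise tuning has a lightly damped resonance on each axis. Equal resonances can be destabilised by a non-symmetric linear coupling, as in the classical theory of circulatory forces, \cite{Merkin}. This limits two identical axes with identical gains to an error of order $\eps^2$. Separating the two resonances defeats all small constant coupling matrices. We show that it does not defeat nonlinear couplings, whatever the ratio of the frequencies, and that the best possible improvement is from $\eps^2$ to $\eps^4$.

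To the best of our knowledge, such a limit has not been established before. The method of prescribing a periodic motion and fitting a nonlinearity to it is known from counterexamples to the Kalman conjecture, \cite{SC}, where the use of two lightly damped modes goes back to Fitts, \cite{Fitts}. The upper bound combines the ideas of averaging, \cite{SVM}, and small gain, \cite{JTP}.

The remaining text has the following structure. Section 2 describes the plant, the controller and the measure of precision. The lower bound is derived in Section 3, and gains which attain it are designed in Section 4. Each of these two analyses ends with the proposition which it proves. Section 5 gives conclusions, and three computations are placed in the Appendix.

\section{Plant and controller}

\subsection{Dynamics of the cascade}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=y,\qquad \dot y=Bu+q(x,y,u,t),\qquad T\dot u=-u+v,
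\end{equation}
where $x,y,u,v\in\R^n$, the matrix $B$ is non-singular and $T=\mathrm{diag}(T_1,\dots,T_n)$. We put $\tau_0=\min T_i>0$ and $\tau=\max T_i$. Only $x$ is measured and $v$ is the control. The whole drift is treated as unknown, which corresponds to $h=h_u=0$ in \cite{PP}. Subscripts of $x,y,u,q$ refer to axes. Norms are Euclidean or induced by the Euclidean norm.

\begin{assumption}\label{as:B}
The matrices $B$ and $T$ commute.
\end{assumption}

This holds if $B$ is diagonal, as for the telescope in \cite{PP}, or if the time constants are equal. Replacing $(u,v)$ by $(Bu,Bv)$, we take $B=I$ from now on. The next assumption refers to these normalised inputs and corresponds to Assumptions 1 and 3 of \cite{PP}.

\begin{assumption}\label{as:q}
The reference $x_d$ is of class $C^3$, and it is bounded by $M>0$ together with its first three derivatives. The disturbance is of class $C^1$ and everywhere satisfies
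\[
\|\partial_xq\|\le L_0,\qquad \|\partial_yq\|\le L,\qquad \|\partial_uq\|\le\eps,\qquad |\partial_tq|\le M .
\]
\end{assumption}

Such references and disturbances are called admissible. Positive constants $c,C,\eps_0$, and those implied by $O(\cdot)$, depend only on $L_0,L,\tau_0,\tau$ unless stated otherwise. Their values may change from line to line.

\subsection{Control structure and measure of precision}

The feedback and the observer of \cite{PP} are
\begin{equation}\label{eq:adrc}
\begin{gathered}
v=K_p(x_d-\hat z_1)+K_d(\dot x_d-\hat z_2)+\ddot x_d-\hat z_3,\\
\dot{\hat z}_1=K_1(x-\hat z_1)+\hat z_2,\qquad
\dot{\hat z}_2=K_2(x-\hat z_1)+\hat z_3+v,\qquad
\dot{\hat z}_3=K_3(x-\hat z_1).
\end{gathered}
\end{equation}
A \emph{tuning} $K$ is any choice of the five positive diagonal matrices for which the observer is stable, that is, $K_1K_2>K_3$ on each axis. No bandwidth parameterisation is imposed. The closed loop is globally Lipschitz, so its solutions exist for all $t\ge0$. With $e=x-x_d$ we define
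\[
\E(K)=\sup\,\limsup_{t\to\infty}|e(t)|,\qquad \E_n(\eps)=\inf_K\E(K).
\]
The supremum is taken over admissible $q$ and $x_d$ and over all initial states.

On a single axis, define polynomials $D=s^2+a_1s+a_2$ and $N=a_3s^2+a_4s+a_5$ by
\begin{equation}\label{eq:factor}
s^3D+N=(s^2+K_ds+K_p)(s^3+K_1s^2+K_2s+K_3).
\end{equation}
All $a_j$ are positive. Since $a_1=K_1+K_d$, $a_2=K_2+K_1K_d+K_p$ and $a_3=K_3+K_2K_d+K_1K_p$, one has $a_1a_2>a_3$. In the coordinates $(\hat z_1-x_d,\hat z_2-\dot x_d,\hat z_3)$, the controller is a linear system with input $e$ and characteristic polynomial $sD$. Elimination of its state gives, with $s=d/dt$,
\begin{equation}\label{eq:io}
sD(s)\,(v-\ddot x_d)=-N(s)\,e.
\end{equation}

\section{Lower bound on the tracking error}

\subsection{Resonance of a single axis}

In this section $x_d=0$. On a given axis put $F=(T_is+1)D$ and $\chi=s^3F+N$. For any complex $s$ with $sF(s)\ne0$, the signals
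\begin{equation}\label{eq:exp}
x_i=\ee^{st},\qquad u_i=-\frac{N(s)}{sF(s)}\ee^{st},\qquad q_i=\frac{\chi(s)}{sF(s)}\ee^{st}
\end{equation}
satisfy the equations of that axis with a suitable controller state. The polynomial $F$ is Hurwitz and $\chi(0)>0$. Hence a zero of $\chi$ in the closed right half-plane gives arbitrarily large ultimate errors already for $q=0$. We may therefore suppose that $\chi$ is Hurwitz on every axis.

Define $R_i(\omega)=\chi(\ii\omega)/N(\ii\omega)$, which is finite and non-zero for real $\omega$. By \eqref{eq:exp}, harmonics of frequency $\omega\neq0$ are related by
\begin{equation}\label{eq:harm}
q_i=-R_i(\omega)\,u_i.
\end{equation}
It is shown in Appendix \ref{app:res} that each axis has a frequency $\nu_i>0$, called its resonance, with the following properties.
\begin{enumerate}[label=\textbf{R\arabic*}]
\item\label{R1} Some disturbance $q_i=(M/\omega)\sin\omega t$ produces an error of amplitude at least $2MT_i/(3\nu_i^2)$.
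\item\label{R2} If $T_i\nu_i\ge2$, there is a real $\kappa_i=O(1)$ such that, for $|\delta|\le1/10$,
\[
R_i\big(\nu_i(1+\delta)\big)=\kappa_i\delta+O(\delta^2+1/\nu_i),\qquad \operatorname{Im}R_i\big(\nu_i(1+\delta)\big)=O(1/\nu_i).
\]
\item\label{R3} If $T_i\nu_i\ge2$, then $|R_i(\omega)|\ge|\omega|/(6\nu_i)$ for $|\omega|\ge6\nu_i$.
\end{enumerate}
These estimates are uniform in the gains. By \ref{R1}, precision requires all resonances to be high. We shall show that two high resonances can be made to sustain each other.

\subsection{Periodic motions sustained by a coupling}

Let $n\ge2$, $L>0$ and $0<\eps\le\eps_0$. Write $\Delta f=f(t)-f(t')$ for two arbitrary instants. For an angle, $|\Delta\phi|$ means the distance on the circle.

Suppose that $u(t)$ and $q(t)$ are real trigonometric polynomials with a common period and zero mean, which obey \eqref{eq:harm}. Let $y$ be the zero-mean primitive of $u+q$, and let $x$ be that of $y$. Suppose also that $(y,u)$ parameterises a smooth embedded closed curve regularly, and that
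\begin{equation}\label{eq:goal}
|\Delta q|\le\tfrac1{10}\min(1,L)\,\big(\eps|\Delta u|+|\Delta y|\big).
\end{equation}
By Appendix \ref{app:ext} there is then a smooth admissible function $Q(y,u)$ with $Q(y(t),u(t))=q(t)$. For this disturbance the closed loop has a periodic solution with $x\not\equiv0$. For each $A>0$ the disturbance $AQ(y/A,u/A)$ is admissible too, and it multiplies this solution by $A$. Periodic errors of every amplitude are therefore possible.

We construct such signals on two axes and leave the others at rest. Let $\lambda\in(0,1)$ be a constant to be fixed in Section \ref{sec:result}. Until then, $c$ and $C$ do not depend on it. Assume that
\begin{equation}\label{eq:high}
\lambda^{-3}\eps^{-2}\le\nu_1\le\nu_2,
\end{equation}
and put $\rho=\nu_2/\nu_1$ and $P=\lambda^{-2}\eps^{-1}$. Then
\begin{equation}\label{eq:P}
1/\eps\le P\le\lambda\eps\nu_1,\qquad \nu_1/P\le\lambda\eps\nu_1 .
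\end{equation}

One step is common to both constructions below. Let a phase $\phi_i$ advance at a constant rate $\omega_i$, where $|\omega_i/\nu_i-1|\le1/P$. Let $f_i$ be the sum of $\sin\phi_i$ and of harmonics whose frequencies satisfy $|\omega|\ge6\nu_i$. The number of these harmonics and their coefficients will be $O(1)$. We set
\begin{equation}\label{eq:qi}
q_i=\beta_i\nu_1\cos\phi_i+\gamma_if_i,\qquad \beta_i=-\operatorname{Re}R_i(\omega_i),\qquad \gamma_i=\nu_1\operatorname{Im}R_i(\omega_i).
\end{equation}
By \ref{R2}, $|\beta_i|\le C/P$ and $|\gamma_i|\le C\nu_1/\nu_i$. Relation \eqref{eq:harm} gives exactly
\begin{equation}\label{eq:resp}
u_i=\nu_1\cos\phi_i+\hat u_i,\qquad y_i=(1+\beta_i)\frac{\nu_1}{\omega_i}\sin\phi_i+\hat y_i .
\end{equation}
By \ref{R3}, a harmonic of $f_i-\sin\phi_i$ with frequency $\omega$ enters $\hat u_i$ with a coefficient $O(\nu_1/|\omega|)$, and it enters $\hat y_i$ with a coefficient $O(1/|\omega|)$. The only other term is $-(\gamma_i/\omega_i)\cos\phi_i$ in $\hat y_i$.

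The task is now to express $f_i$ through the inputs, although $\cos\phi_i$ does not determine the sign of $\sin\phi_i$. We use the following elementary fact about even $2\pi$-periodic functions:
\begin{equation}\label{eq:even}
|g'(\phi)|\le A|\sin\phi|\ \text{ for all }\phi\quad\Longrightarrow\quad|\Delta g|\le A|\Delta\cos\phi|.
\end{equation}
For positive integers $j,k$ one has $|\sin j\phi|\le j|\sin\phi|$. Hence one may take $A=2j$ for $\sin\phi\sin j\phi$, and $A=(j+2k)k$ for $\cos j\phi\sin^2k\phi$.

\subsection{Moderately separated resonances}

Let $\rho\le P$. Here the missing sign is recovered from the phase of the other axis. Put
\[
r=\lceil20P/\rho\rceil,\qquad p=\lceil r\rho\rceil,\qquad J=\lceil4\rho\rceil,\qquad \omega_1=\nu_2r/p,\qquad\omega_2=\nu_2 .
\]
Then $20\le r\le p$, $20P\le p\le22P$ and $(1-1/p)\nu_1\le\omega_1\le\nu_1$. The phases $\phi_1=\omega_1t$ and $\phi_2=\omega_2t-\pi/(2r)$ trace a closed line on the torus. On this line $\cos r\phi_2=\sin p\phi_1$ and $\sin r\phi_2=-\cos p\phi_1$. We can therefore define
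\begin{align*}
f_1&=4(\sin\phi_1\sin p\phi_1)(\cos r\phi_2\sin^24\phi_2)=\sin\phi_1\,(1-\cos2p\phi_1)(1-\cos8\phi_2),\\
f_2&=-4(\sin\phi_2\sin r\phi_2)(\cos p\phi_1\sin^2J\phi_1)=\sin\phi_2\,(1-\cos2r\phi_2)(1-\cos2J\phi_1),
\end{align*}
and use \eqref{eq:qi} on both axes. Put
\[
S=|\Delta\cos\phi_1|+|\Delta\cos\phi_2|,\qquad \vartheta=|\Delta\phi_1|+|\Delta\phi_2|/\rho .
\]
The first forms of $f_1,f_2$ and \eqref{eq:even} give $|\Delta f_1|\le CPS$ and $|\Delta f_2|\le C\rho PS$. Since $|\gamma_2|\le C/\rho$, it follows from \eqref{eq:P} that
\begin{equation}\label{eq:A1}
|\Delta q|\le C(\nu_1/P+P)S\le C\lambda\eps\nu_1S.
\end{equation}

The second forms show that $f_i-\sin\phi_i$ consists of boundedly many terms $\ee^{\ii(j\phi_1+k\phi_2)}$ with bounded coefficients. Note that $2p\omega_1=2r\omega_2\ge40\nu_2$ and $7\nu_2\le2J\omega_1\le10\nu_2$. Hence the frequency $\omega=j\omega_1+k\omega_2$ of each term satisfies
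\[
|\omega|\ge6\nu_2,\qquad |j|\nu_1+|k|\nu_2\le C|\omega|.
\]
The increment of such a term is at most $C\vartheta|\omega|/\nu_1$. The coefficient bounds following \eqref{eq:resp} thus give $|\Delta\hat u|\le C\vartheta$ and $|\Delta\hat y|\le C\vartheta/\nu_1$. Since $\eps\nu_1\ge1$ and $\eps$ is small,
\begin{equation}\label{eq:A2}
\eps|\Delta u|+|\Delta y|\ge c\big(\eps\nu_1S+|\Delta\sin\phi_1|+|\Delta\sin\phi_2|/\rho\big)-C\eps\vartheta\ge c(\eps\nu_1S+\vartheta).
\end{equation}
This shows that $(y,u)$ is a smooth embedding of the closed line. Together with \eqref{eq:A1} it yields
\begin{equation}\label{eq:got}
|\Delta q|\le C\lambda\big(\eps|\Delta u|+|\Delta y|\big).
\end{equation}

\subsection{Widely separated resonances}

Let $\rho>P$. Now the missing sign is stored in the envelope of the fast axis. Put $m=\lceil\rho\rceil$, $\omega_1=\nu_2/m$, $\phi=\phi_1=\omega_1t$ and $a=\lambda P=1/(\lambda\eps)$. Define
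\[
g=\sin\phi-\tfrac17\sin7\phi,\qquad u_2=a(1+g)\sin m\phi,
\]
\[
f_1=(u_2/a)^2-\tfrac12(1+g^2)=g-\tfrac12(1+g)^2\cos2m\phi .
\]
We use \eqref{eq:qi} on the first axis and determine $q_2$ from \eqref{eq:harm}.

The harmonics of $f_1-\sin\phi$ have order $7$ or orders between $2m-14$ and $2m+14$, so their frequencies exceed $6\nu_1$. Thus $|\Delta\hat u_1|\le C|\Delta\phi|$ and $|\Delta\hat y_1|\le C|\Delta\phi|/\nu_1$. As in \eqref{eq:A2},
\begin{equation}\label{eq:B1}
\eps|\Delta u_1|+|\Delta y_1|\ge c\big(\eps\nu_1|\Delta\cos\phi|+|\Delta\phi|\big),
\end{equation}
and the curve is again smoothly embedded. The function $g^2$ is a fixed polynomial in $\cos\phi$, and $|u_2/a|\le3$. The first form of $f_1$ therefore gives
\begin{equation}\label{eq:B2}
|\Delta q_1|\le C(\nu_1/P+1)|\Delta\cos\phi|+C\lambda\eps|\Delta u_2|.
\end{equation}

To estimate $q_2$, write $1+g=\sum_{|j|\le7}g_j\ee^{\ii j\phi}$, so that $\sum jg_j\ee^{\ii j\phi}=-\ii g'$. By \ref{R2},
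\[
q_2=-a\operatorname{Im}\sum_{|j|\le7}R_2\big(\nu_2(1+j/m)\big)g_j\ee^{\ii(m+j)\phi}=\frac{a\kappa_2}{m}\,g'(\phi)\cos m\phi+\tilde q(\phi),
\]
where $|\tilde q'|\le Cam(m^{-2}+1/\nu_2)\le Ca/P=C\lambda$. The seventh harmonic of $g$ was chosen so that $g'=2\sin3\phi\sin4\phi$. Hence $g'$ is even and $|g'|+|g''|\le C|\sin\phi|$. Applying \eqref{eq:even} to $m^{-1}g'\cos m\phi$, we obtain
\begin{equation}\label{eq:B3}
|\Delta q_2|\le Ca|\Delta\cos\phi|+C\lambda|\Delta\phi| .
\end{equation}
In view of \eqref{eq:P} and $a\le P$, inequalities \eqref{eq:B1}--\eqref{eq:B3} imply \eqref{eq:got} in this case too.

\subsection{Resulting bound}\label{sec:result}

A simpler coupling suffices when two resonances nearly coincide. Instead of \eqref{eq:high}, suppose that
\begin{equation}\label{eq:close}
1/(\lambda\eps)\le\nu_1\le\nu_2\le(1+\lambda\eps)\nu_1 .
\end{equation}
Then $|R_i(\nu_1)|\le C\lambda\eps$ for $i=1,2$ by \ref{R2}. For $(u_1,u_2)=(\cos\nu_1t,\sin\nu_1t)$, relation \eqref{eq:harm} gives $q=Qu$ with a constant matrix satisfying $\|Q\|\le C\lambda\eps$.

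Now fix $\lambda$ so small that $\|Q\|\le\eps$ and that \eqref{eq:got} implies \eqref{eq:goal}. Periodic errors of every amplitude then occur whenever some pair of axes satisfies \eqref{eq:high} or \eqref{eq:close}.

If no pair does, all resonances but one are smaller than $\lambda^{-3}\eps^{-2}$, and \ref{R1} gives an error of at least $cM\eps^4$. If some resonance is smaller than $1/(\lambda\eps)$, then \ref{R1} gives $cM\eps^2$. Otherwise the resonances are distinct, and $n-1$ of them lie in $[\lambda^{-1}\eps^{-1},\lambda^{-3}\eps^{-2}]$ with successive ratios above $1+\lambda\eps$. This forces $n<C\eps^{-1}\ln(1/\eps)$. The following result has been proved.

\begin{proposition}\label{prop:lower}
Consider system \eqref{eq:plant}, \eqref{eq:adrc} under Assumptions \ref{as:B} and \ref{as:q}, with $n\ge2$, $L>0$ and $0<\eps\le\eps_0$. For every tuning $K$ and for $x_d=0$, at least one of the following holds.
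\begin{enumerate}[label=(\roman*)]
\item For some admissible disturbance which depends on time only, there is a solution with $\limsup|e|\ge cM\eps^4$.
\item For each $A>0$ there is a smooth admissible time-invariant disturbance with a periodic solution satisfying $\max|e|=A$.
\end{enumerate}
In particular, $\E_n(\eps)\ge cM\eps^4$. Moreover, $\E(K)\ge cM\eps^2$ if two axes have the same time constant and the same gains, or if $n\ge C\eps^{-1}\ln(1/\eps)$.
\end{proposition}

\begin{remark}
The proposition concerns guarantees which are uniform over disturbances and initial states, like the estimate in \cite{PP}. The coupling is chosen after the gains, and the scaling by $A$ uses the fact that only derivatives of $q$ are bounded. The bound $L$ may be any positive number, but the case $L=0$ is not covered.
\end{remark}

\section{Gain design and attainable precision}

Suppose first that $L\tau\ge1$, and take $q_i=y_i/\tau$ on an axis with $T_i=\tau$. By \eqref{eq:exp}, exponential solutions correspond to the zeros of $s^2(\tau s^2-1/\tau)D+N$. The coefficient of $s^3$ equals $-a_1/\tau<0$, so one zero has a positive real part. Thus $\E(K)=\infty$ for every tuning.

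In the rest of this section $L\tau<1$. We take $\eps\le\eps_0$, except that for $n=1$ any $\eps<1$ is allowed and the constants may then also depend on $1-\eps$. The auxiliary symbols of Section 3 are released.

\subsection{Selection of gains and error dynamics}

Fix constants $\alpha>0$ and $\ell'$ such that $\ell:=L+2\alpha<\ell'<1/\tau$. For large design frequencies $\Omega_i$ put $k_i=T_i\Omega_i^2$, and on axis $i$ choose
\begin{equation}\label{eq:design}
D=(s+\mu)^2,\qquad N=\mu^2k_i(s+\alpha)^2 .
\end{equation}
As $\mu\to\infty$, three zeros of $s^3D+N$ tend to those of $s^3+k_i(s+\alpha)^2$, which is Hurwitz for $k_i>\alpha/2$. The other two zeros are $\mu(-1+o(1))$. Take $\mu\ge\max\Omega_i^3$ so large that $s^3D+N$ is Hurwitz on every axis. Its factorisation into a real monic quadratic and a real monic cubic defines a tuning through \eqref{eq:factor}. Write $\mathbf k=\mathrm{diag}(k_i)$ and $\boldsymbol\Omega=\mathrm{diag}(\Omega_i)$.

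Fix an admissible pair $q,x_d$ and a solution. Since $\eps<1$, the equation $u^*+q(x_d,\dot x_d,u^*,t)=\ddot x_d$ defines a $C^1$ function $u^*(t)$ with $|\dot u^*|\le CM$. Put $w=u^*-\ddot x_d$ and $U=u-u^*$, and define $\sigma$ and $\xi$ by
\begin{equation}\label{eq:sigma}
\Big(1+\frac1\mu\frac d{dt}\Big)^2(v-\ddot x_d)=w-\mathbf k\sigma,\qquad \xi=\sigma-\dot e-2\alpha e.
\end{equation}
By \eqref{eq:io}, $\dot\sigma=\ddot e+2\alpha\dot e+\alpha^2e+r$, where $r=\mathbf k^{-1}\dot w$ satisfies $|\boldsymbol\Omega^2r|\le CM$. The closed loop takes the form
\begin{align}
\dot e&=-2\alpha e-\xi+\sigma,& \dot\xi&=\alpha^2e+r,\label{eq:slow}\\
\dot\sigma&=G(\sigma,U,t)+r,& \dot U&=-T^{-1}U-\boldsymbol\Omega^2\sigma+d.\label{eq:fast}
\end{align}
Here $d=T^{-1}(v-\ddot x_d-w+\mathbf k\sigma)-\dot u^*$. The signals $e$ and $\zeta=2\alpha e+\xi$ are regarded as given functions of time in
\[
G(\sigma,U,t)=U+q(x_d+e,\dot x_d+\sigma-\zeta,u^*+U,t)-q(x_d,\dot x_d,u^*,t)+2\alpha(\sigma-\zeta)+\alpha^2e .
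\]
With $m(t)=C(M+|e(t)|+|\xi(t)|+|\sigma(t)|)$, this function satisfies
\begin{equation}\label{eq:G}
\|\partial_\sigma G\|\le\ell,\qquad\|\partial_UG-I\|\le\eps,\qquad |G(0,0,t)|+|\partial_tG|\le m(t).
\end{equation}

Signals will be measured with a fading memory. For a sufficiently small constant $\eta>0$ let
\[
[f](t)=\sup_{0\le s\le t}\ee^{-\eta(t-s)}|f(s)| .
\]
We write $f\preceq g$ if $f(t)\le Cg(t)+C'\ee^{-\eta t}$ for $t\ge1$, where only $C'$ may depend on the gains and on the solution. The behaviour on a bounded initial interval affects only $C'$. Since $[f](t)$ is finite, a term $\theta[f]$ on the right-hand side of an estimate of $[f]$ can be absorbed when $\theta$ is smaller than a suitable constant.

System \eqref{eq:slow} has the double pole $-\alpha$, whence $[m]\preceq M+[\sigma]$. Next, $(1+s/\mu)^{-2}-1=-(s/\mu)\big((1+s/\mu)^{-1}+(1+s/\mu)^{-2}\big)$, so \eqref{eq:sigma} gives $[d]\preceq M+\mu^{-1}[\mathbf k\dot\sigma]$. Since $|\dot\sigma|\le C(m+|U|)$, we get
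\begin{equation}\label{eq:W}
[m]+[d]\preceq W:=M+[\sigma]+[U]/\max\Omega_i .
\end{equation}
Finally, substitute $\sigma=-\boldsymbol\Omega^{-2}(\dot U+T^{-1}U-d)$ into \eqref{eq:slow}. The derivative $\dot U$ disappears in the variables $(e+\boldsymbol\Omega^{-2}U,\xi)$, and therefore
\begin{equation}\label{eq:err}
[e]\preceq[\boldsymbol\Omega^{-2}U]+W/\min\Omega_i^2 .
\end{equation}

\subsection{Lyapunov analysis for a single frequency}

Consider an auxiliary system with a scalar frequency $\Omega$ and time constants in $[\tau_0,\tau]$,
\begin{equation}\label{eq:osc}
\dot\sigma=g(\sigma,U,t)+\tilde r,\qquad\dot U=-T^{-1}U-\Omega^2\sigma+\tilde d .
\end{equation}
Let $g$ be of class $C^1$, with $\|\partial_\sigma g\|\le\ell'$ and $|g(0,0,t)|+|\partial_tg|\le\tilde m(t)$. Suppose that either $\partial_Ug=I$, or the variables are scalar and $c\le\partial_Ug\le2$. We claim that for $\Omega\ge C$
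\begin{equation}\label{eq:iss}
[U]+\Omega[\sigma]\preceq[\tilde m]+[\tilde d]+\Omega[\tilde r].
\end{equation}

The zero $U^\circ(t)$ of $g(0,\cdot,t)$ satisfies $|U^\circ|+|\dot U^\circ|\le C\tilde m$. Shifting $U$ by $U^\circ$ changes $\tilde m$ and $\tilde d$ by $O(\tilde m)$, so we may suppose that $g(0,0,t)=0$. With $\gamma=(1/\tau-\ell')/2$, take
\[
V=\frac{\Omega^2}2|\sigma|^2+\int_0^1U^{\top}g(\sigma,\theta U,t)\,d\theta+\gamma\sigma^{\top}U .
\]
For large $\Omega$ this function is comparable with $|U|^2+\Omega^2|\sigma|^2$. In both of the allowed cases,
\[
\nabla_UV=g+\gamma\sigma,\qquad\nabla_\sigma V=\Omega^2\sigma+(A^{\top}+\gamma I)U,\qquad A=\int_0^1\partial_\sigma g(\sigma,\theta U,t)\,d\theta .
\]
The terms $\Omega^2\sigma^{\top}g$ cancel in the derivative, which becomes
\[
\dot V=-g^{\top}(T^{-1}-A^{\top}-\gamma I)U-\gamma\Omega^2|\sigma|^2-\gamma\sigma^{\top}T^{-1}U+\tilde r^{\top}\nabla_\sigma V+\tilde d^{\top}\nabla_UV+\partial_tV .
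\]
One has $g=\beta U+O(|\sigma|)$ with a scalar $\beta\in[c,2]$. Moreover, $U^{\top}(T^{-1}-A^{\top}-\gamma I)U\ge\gamma|U|^2$ and $|\partial_tV|\le\tilde m|U|$. For large $\Omega$ it follows that
\[
\dot V\le-cV+C\sqrt V\,\big(\tilde m+|\tilde d|+\Omega|\tilde r|\big).
\]
Integration of the resulting inequality for $\sqrt V$ proves \eqref{eq:iss}.

Now let all $\Omega_i$ equal $\Omega$, and put $X=[U]+\Omega[\sigma]$, so that $W=M+X/\Omega$. For $n=1$, estimate \eqref{eq:iss} applies directly to \eqref{eq:fast} and gives $X\preceq M+X/\Omega$. For general $n$ we take $g=U+G(\sigma,0,t)$ and move the remainder, of size at most $\eps|U|$, into $\tilde r$. This gives $X\preceq M+(1/\Omega+\eps\Omega)X$. By \eqref{eq:err}, for large $\Omega$,
\begin{equation}\label{eq:equal}
\E(K)\le CM/\Omega^2\qquad\text{if $n=1$ or $\eps\Omega\le c$.}
\end{equation}

\subsection{Stability analysis for two separated frequencies}

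Let $n=2$, $\Omega_1=\Omega$ and $\Omega_2=\Omega^6$, with $\Omega$ large. We write the components of $G$ as $G_i(\sigma_1,\sigma_2,U_1,U_2,t)$ and put
\[
X_i=[U_i]+\Omega_i[\sigma_i],\qquad Y=M+(1+\eps\Omega)X_1,\qquad h=\Omega^{-3}.
\]
From \eqref{eq:fast}--\eqref{eq:W} one has $W\le M+X_1/\Omega+X_2/\Omega^6$ and
\[
[\dot\sigma_1]\preceq W+X_1+\eps X_2,\qquad[\dot U_1]\preceq W+\Omega X_1 .
\]

The fast axis is considered first. It has the form \eqref{eq:osc} with $g(a,b,t)=G_2(\sigma_1(t),a,U_1(t),b,t)$ and
\[
\tilde m=m+\ell(|\sigma_1|+|\dot\sigma_1|)+\eps(|U_1|+|\dot U_1|).
\]
Estimate \eqref{eq:iss} gives $X_2\preceq Y+(\eps+\Omega^{-6})X_2$. After absorption,
\begin{equation}\label{eq:X2}
X_2+[\tilde m]+[\dot\sigma_1]\preceq Y,\qquad [\dot U_1]\preceq\Omega Y,\qquad W\preceq M+X_1/\Omega .
\end{equation}

The input $U_2$ need not be small, but its distribution over short time windows changes slowly. More precisely, Appendix \ref{app:avg} shows that, uniformly over all $1$-Lipschitz functions $\psi:\R\to\R$,
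\begin{equation}\label{eq:avg}
\Big|\int_{t-h}^t\psi(U_2(s))\,ds-\int_{t-2h}^{t-h}\psi(U_2(s))\,ds\Big|\preceq h^2Y .
\end{equation}
Let $\varkappa(s)=h^{-2}\max(0,h-|s-h|)$ be the triangular probability density on $[0,2h]$, and define
\[
\bar\sigma(t)=\int\varkappa(t-s)\sigma_1(s)\,ds,\qquad \bar g(a,b,t)=\int\varkappa(t-s)\,G_1(a,0,b,U_2(s),t)\,ds .
\]
Then $|\partial_a\bar g|\le\ell$ and $|\partial_b\bar g-1|\le\eps$. The function $G_1$ is $\eps$-Lipschitz in $U_2$, and $\varkappa'=\pm h^{-2}$ on the two halves of its support. Hence \eqref{eq:X2} and \eqref{eq:avg} give
\[
|\bar g(0,0,t)|+\sup_{a,b}|\partial_t\bar g|\preceq W+\eps Y .
\]
For $s\in[t-2h,t]$, estimates \eqref{eq:X2} also give
\[
|\sigma_1(s)-\bar\sigma(t)|\preceq hY,\qquad|U_1(s)-U_1(t)|\preceq h\Omega Y,\qquad|\sigma_2(s)|\preceq h^2Y .
\]
On this window the explicit dependence on time changes $G_1$ by an amount $\preceq hY$. Averaging the equation for $\sigma_1$, we see that $(\bar\sigma,U_1)$ satisfies \eqref{eq:osc} with $g=\bar g$ and
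\[
|\tilde r|\preceq M/\Omega^2+h\Omega Y,\qquad|\tilde d|\preceq W+h\Omega^2Y .
\]
Since $h\Omega^2=1/\Omega$, estimate \eqref{eq:iss} leads to
\begin{equation}\label{eq:loop}
X_1\preceq M+(\eps+1/\Omega)Y\preceq M+(\eps^2\Omega+2\eps+1/\Omega)X_1 .
\end{equation}
The last term is absorbed when $\eps^2\Omega\le c$. Then $X_1+W\preceq M$ and $X_2\preceq\Omega M$, so \eqref{eq:err} yields
\begin{equation}\label{eq:two}
\E(K)\le CM/\Omega^2\qquad\text{if }\eps^2\Omega\le c.
\end{equation}

Lastly, suppose that $\partial_uq$ is a constant matrix, and let $b_{ij}$ be the entries of $I+\partial_uq$. For $\theta=b_{12}/b_{22}$ one has $|\theta|\le2\eps$, and $G_1-\theta G_2$ does not depend on $U_2$. The pair $(\sigma_1-\theta\sigma_2,U_1)$ therefore satisfies \eqref{eq:osc} with
\[
g(a,b,t)=(G_1-\theta G_2)(a,0,b,0,t),\qquad|\tilde r|\le C(M/\Omega^2+|\sigma_2|),\qquad|\tilde d|\le|d|+\Omega^2|\sigma_2| .
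\]
For small $\eps$ we have $|\partial_ag|\le(1+2\eps)\ell\le\ell'$ and $1/2\le\partial_bg\le2$, and we may take $\tilde m=2m$. Now \eqref{eq:iss} and \eqref{eq:X2} give $X_1\preceq W+Y/\Omega^4\preceq M+X_1/\Omega$. For these disturbances the error bound $CM/\Omega^2$ thus holds for every large $\Omega$.

It remains to choose $\Omega=c/\eps$ in \eqref{eq:equal} and $\Omega=c/\eps^2$ in \eqref{eq:two}, and to let $\Omega\to\infty$ in the unrestricted cases. This proves the second result.

\begin{proposition}\label{prop:upper}
Consider system \eqref{eq:plant}, \eqref{eq:adrc} under Assumptions \ref{as:B} and \ref{as:q}. If $L\tau\ge1$, then $\E(K)=\infty$ for every tuning. If $L\tau<1$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\E_1(\eps)=0$ for every $\eps<1$, and $\E_n(0)=0$ for every $n$.
\item $\E_n(\eps)\le CM\eps^2$ for every $n$ and $\eps\le\eps_0$.
\item $\E_2(\eps)\le CM\eps^4$ for $\eps\le\eps_0$.
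\item For $n=2$ and $\eps\le\eps_0$, the infimum of the worst ultimate error is zero if only disturbances with constant $\partial_uq$ are admitted.
\end{enumerate}
\end{proposition}

\begin{remark}
Propositions \ref{prop:lower} and \ref{prop:upper} together give \eqref{eq:main}. They also show that tests with constant gain errors can be misleading. Let $0<L\tau<1$ and $0<\eps\le\eps_0$, and take the two-axis tuning above with $\Omega\ge C\eps^{-2}$. It guarantees an error of at most $CM/\Omega^2$ for all admissible disturbances with constant $\partial_uq$, including all linear ones. This excludes alternative (i) of Proposition \ref{prop:lower}. Hence smooth nonlinear couplings with the same derivative bounds sustain errors of every amplitude.
\end{remark}

\section{Conclusions}

This paper has examined how far the error estimate of \cite{PP} can be improved by the choice of gains. Under Assumptions \ref{as:B} and \ref{as:q}, with $0<L\tau<1$ and small $\eps$, one axis can track with arbitrary precision. For two axes the best guaranteed error is of order $M\eps^4$. It is attained by widely separated tunings, whereas identical tunings of identical axes cannot do better than order $M\eps^2$.

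The results are asymptotic and the constants have not been optimised. The gains \eqref{eq:design} are very large and serve to show that the lower bound is sharp. Noise, sampling and saturation have not been considered, and no simulations or experiments are reported. The exact order for a fixed $n\ge3$ remains open, as does the lower bound for $L=0$. Non-diagonal gains and observers which include a model of the lag are outside the scope of Proposition \ref{prop:lower}.

\appendix
\section{Appendix}

\subsection{Properties of the resonance}\label{app:res}

The substitution $s\mapsto s/T_i$ replaces $a_j$ by $T_i^ja_j$ and reduces the problem to $T_i=1$. It preserves $a_1a_2>a_3$ and the values of $R_i$. On returning to the original units, frequencies are divided by $T_i$ and $F/\chi$ is multiplied by $T_i^3$.

For $T_i=1$ and $z=\omega^2$ one has $\chi(\ii\omega)=\chi_0(z)+\ii\omega\chi_1(z)$, where
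\[
\chi_0=a_5-a_3z+(a_1+a_2)z^2-z^3,\qquad\chi_1=a_4-a_2z+(1+a_1)z^2 .
\]
The Hermite--Biehler theorem, \cite[Ch.~XV]{Gant}, states that for a Hurwitz polynomial the zeros $z_j$ of $\chi_0$ and $w_j$ of $\chi_1$ are real and interlace:
\[
0<z_1<w_1<z_2<w_2<z_3 .
\]
We define $\nu=\sqrt{z_2}$. Vieta's formulae give $a_1+a_2=z_1+z_2+z_3$, $a_5=z_1z_2z_3$ and
\begin{equation}\label{eq:vieta}
1+\frac{z_1}{z_2}\le\frac{a_3}{z_2z_3}\le3,\qquad\max\big(a_4,(1+a_1)z_2^2\big)\le a_2z_2\le3z_2z_3 .
\end{equation}
The last chain uses $a_2=(1+a_1)(w_1+w_2)$ and $a_4=(1+a_1)w_1w_2$.

\emph{Property \ref{R1}.} By \eqref{eq:exp}, the amplitude in question is $M|F(\ii\omega)/\chi(\ii\omega)|$. At $\omega=\sqrt{z_1}$ one has $|\chi|=\omega\chi_1(z_1)\le\omega a_4\le\omega a_2z_2$. At the same point, $|F|\ge\operatorname{Im}F=\omega(a_1+a_2-z_1)\ge\frac23\omega a_2$. The amplitude is thus at least $2M/(3\nu^2)$.

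\emph{Property \ref{R2}.} Put $\omega=\theta\nu$ with $|\theta-1|\le1/10$. By \eqref{eq:vieta}, the imaginary parts of $\chi/(z_2^2z_3)$ and $N/(z_2^2z_3)$ are $O(1/\nu)$. Their real parts are, respectively,
\[
\Big(\frac{z_1}{z_2}-\theta^2\Big)(1-\theta^2)\Big(1-\frac{z_2}{z_3}\theta^2\Big)\qquad\text{and}\qquad\frac{z_1}{z_2}-\frac{a_3}{z_2z_3}\theta^2\le-\frac12 .
\]
Both are polynomials in $\theta$ with bounded coefficients. Their quotient is real, vanishes at $\theta=1$ and has bounded first and second derivatives. It differs from $R_i$ by $O(1/\nu)$, so Taylor's formula gives \ref{R2}.

\emph{Property \ref{R3}.} Let $\omega\ge6\nu\ge12$ and $\Lambda=N/(s^3F)$ at $s=\ii\omega$. By \eqref{eq:vieta}, $|N|\le a_3z+a_4\omega\le2a_3z$, so that $|\Lambda|\le2a_3/(z|D|)$. Also $|D|\ge\max(|a_2-z|,a_1\omega)$. If $z\le a_2/2$, then $|D|\ge(a_1+a_2)/3\ge z_3/3$, whence $|\Lambda|\le18\nu^2/\omega^2$. If $z>a_2/2$, then $a_3<a_1a_2<2a_1z$, whence $|\Lambda|\le4/\omega$. In both cases $|\Lambda|\le3\nu/\omega$. Therefore $|R_i|=|1+1/\Lambda|\ge\omega/(6\nu)$. Negative frequencies follow by conjugation.

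\subsection{Smooth extension of the coupling}\label{app:ext}

Let $\Gamma$ be the embedded curve in the coordinates $(y,\eps u)$. By \eqref{eq:goal}, the signal $q$ defines a smooth function $f$ on $\Gamma$ with Lipschitz constant $l=\sqrt2\min(1,L)/10$. Kirszbraun's theorem, \cite{Kir}, states that a Lipschitz map from a subset of a Euclidean space into another such space extends to the whole space with the same constant. Let $\bar f$ be such an extension, and let $f_\delta$ be its mollification over balls of radius $\delta$. Then $f_\delta$ is $l$-Lipschitz and $|f_\delta-\bar f|\le l\delta$.

For small $\delta$, the nearest-point projection $\pi$ onto $\Gamma$ is smooth in the $\delta$-neighbourhood of $\Gamma$, and its derivative has norm at most $2$. In this neighbourhood $|f\circ\pi-f_\delta|\le2l\delta$. Choose a smooth function $\varphi$ with values in $[0,1]$, supported in this neighbourhood, such that $\varphi=1$ on $\Gamma$ and $|\nabla\varphi|\le2/\delta$. The function
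\[
Q=\varphi\,(f\circ\pi)+(1-\varphi)f_\delta
\]
is smooth and equals $f$ on $\Gamma$. Its derivative has norm at most $2l+4l\le\min(1,L)$. In the original coordinates this gives $\|\partial_yQ\|\le L$ and $\|\partial_uQ\|\le\eps$.

\subsection{Computation of averages over the fast motion}\label{app:avg}

Fix $t$ and consider $s\in[t-2h,t]$. Put $z=\Omega_2\sigma_2$ and $\varphi(b,s)=G_2(\sigma_1(s),0,U_1(s),b,s)$, so that $1/2\le\partial_b\varphi\le2$. By \eqref{eq:X2}, a number $Z=CY(t)+C'\ee^{-\eta t}$ bounds $|U_2|$, $|z|$, $|\varphi(0,s)|$ and $|\partial_s\varphi|$ on this window. Since $\Omega_2=h^{-2}$, equations \eqref{eq:fast} give
\begin{equation}\label{eq:ham}
\dot U_2=-h^{-2}z+O(Z),\qquad\dot z=h^{-2}\varphi(U_2,s)+O(Z).
\end{equation}
Let $b^\circ(s)$ be the zero of $\varphi(\cdot,s)$, and let $p^\circ(s)=(b^\circ(s),0)$. For $p=(b,z)$ define
\[
H_s(p)=\frac{z^2}2+\int_{b^\circ(s)}^b\varphi(b',s)\,db' .
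\]
This function is comparable with $|p-p^\circ(s)|^2$, and
\[
|\nabla H_s|\le C\sqrt{H_s},\qquad|\partial_sH_s|\le CZ\sqrt{H_s},\qquad(p-p^\circ)^{\top}\nabla H_s\ge\tfrac12|p-p^\circ|^2 .
\]
The leading terms of \eqref{eq:ham} conserve $H_s$. Hence $\sqrt{H_s}$ is $CZ$-Lipschitz in $s$, both at a fixed point and along $p(s)=(U_2(s),z(s))$. It follows that
\[
\sqrt{H_t(p(s))}=\sqrt{H_t(p(t))}+O(hZ).
\]
Along rays from $p^\circ(t)$, the function $\sqrt{H_t}$ grows at a rate of at least $c$. Thus $p(s)$ stays within $O(hZ)$ of the level set $\Gamma$ of $H_t$ through $p(t)$. This set has diameter $O(Z)$.

The set $\Gamma$ is an orbit of the frozen system $\dot b=-h^{-2}z$, $\dot z=h^{-2}\varphi(b,t)$. The angular velocity about $p^\circ(t)$ is at least $h^{-2}/2$, so the period $\Pi$ is at most $4\pi h^2$. If $\Gamma$ is a single point, take $\Pi=h^2$. Let $\bar\psi$ be the time average of $\psi(b)$ over this orbit.

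The frozen field is $2h^{-2}$-Lipschitz, and it differs from the field in \eqref{eq:ham} by $O(Z/h)$. By Gronwall's inequality, on each subinterval of length $\Pi$ the point $p(s)$ remains within $O(hZ)$ of some frozen solution on $\Gamma$. The integral of $\psi(U_2)-\bar\psi$ over such a subinterval is therefore $O(\Pi hZ)$. Over an interval shorter than $\Pi$ it is $O(\Pi Z)=O(h^2Z)$. Consequently both integrals in \eqref{eq:avg} equal $h\bar\psi+O(h^2Z)$, with constants independent of $\psi$. This proves \eqref{eq:avg}.

\end{document}
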